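\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}

\def\R{\mathbb R}
\def\J{\mathbb J}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The linear Franks lemma for geodesic flows]{A short proof of the linear Franks lemma for geodesic flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the linear Franks lemma for geodesic flows of $C^k$ metrics on a closed manifold, $k\geq 2$. As in earlier proofs, the geodesic arcs do not retrace themselves and, in dimension at least three, each has a point where the curvature matrix has distinct eigenvalues. The perturbation is an explicit conformal factor, quadratic in the Jacobi fields.
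\end{abstract}

\maketitle

\section{Introduction}

Franks' lemma \cite[Lemma 1.1]{franks} says that a small change of the derivative of a diffeomorphism along a finite piece of orbit can be realized by a $C^1$-small change of the diffeomorphism. For a geodesic flow one may only change the metric, and the derivative has to stay in the symplectic group
$$
\Sp(m)=\bigl\{Z\in M_{2m}(\R)\ \big\vert\ Z^*\J Z=\J\bigr\},\qquad
\J=\begin{pmatrix}0&I_m\\-I_m&0\end{pmatrix},
$$
where $Z^*$ is the transpose of $Z$. In this setting the lemma is due to Contreras and Paternain for surfaces \cite[Theorem 4.1]{cp}, and to Contreras in higher dimension, under a generic assumption on the curvature \cite[Theorem 7.1]{contreras}. We consider the quantitative version of Lazrag \cite[Theorem 1.1]{lazrag}, in which the $C^k$ size of the perturbation is linear in the prescribed change of the derivative.

\medskip

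Let $M$ be a closed smooth manifold of dimension $n=m+1\geq2$, and let $g_0$ be a $C^k$ Riemannian metric, $2\leq k\leq\infty$. An \emph{arc} is a unit speed geodesic $\gamma:[0,1]\to M$, equipped with a parallel orthonormal frame $e_1,\dots,e_m$ of $\dot\gamma^\perp$. Its \emph{curvature matrix} $R(t)$ is the symmetric matrix such that, for each unit vector $v\in\R^m$, the number $v^*R(t)v$ is the sectional curvature of the plane spanned by $\dot\gamma(t)$ and $\sum v_ie_i(t)$. We write $\mathcal R^k(M,\mathcal G_1)$ for the set of $C^k$ metrics for which every arc has a time at which $R$ has $m$ distinct eigenvalues. This is no restriction when $n=2$.

Given an arc $\gamma$, let $S(g_0)\in\Sp(m)$ be its \emph{linearized Poincar\'e map}: the matrix, in the frame $(e_i)$, of the map $(J(0),\dot J(0))\mapsto(J(1),\dot J(1))$ on normal Jacobi fields. If $g$ has the same $1$-jet as $g_0$ along $\gamma$, then $\gamma$ with the same frame is an arc of $g$, and $S(g)$ is defined in the same way. Matrices carry the norm $|Z|=\tr(Z^*Z)^{1/2}$, and $C^j$ norms are taken with respect to a fixed smooth background metric.

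\begin{theorem}\label{main}
Let $2\leq k\leq\infty$, and let $g_0\in\mathcal R^k(M,\mathcal G_1)$ have no closed geodesic of length less than $1$. There are positive constants $\delta$ and $C_j$, for the integers $2\leq j\leq k$, with the following property. For every arc $\gamma$ and every $Z\in\Sp(n-1)$ with $|Z-S(g_0)|<\delta$, there is $g\in\mathcal R^k(M,\mathcal G_1)$, conformal to $g_0$ and with the same $1$-jet along $\gamma$, such that
\begin{equation}\label{estimate}
S(g)=Z\qquad\text{and}\qquad\|g-g_0\|_{C^j}\leq C_j\,|Z-S(g_0)|\quad\text{for all these }j.
\end{equation}
\end{theorem}

For finite $k$, setting $K=1/C_k$ and $\bar r=C_k\delta$ gives the formulation of \cite{lazrag}: for every arc and every $r\in(0,\bar r)$,
\begin{equation}\label{balls}
B\bigl(S(g_0),Kr\bigr)\cap\Sp(n-1)\subset S\bigl(B_{C^k}(g_0,r)\bigr).
\end{equation}
For $k=\infty$ there is no $C^k$ norm, and \eqref{estimate} provides one smooth metric satisfying all the $C^j$ estimates at once. Thus \eqref{balls} holds among smooth metrics for each $C^j$ norm, and also for the distance $\sum_{j\geq2}2^{-j}\min(1,\|g-g'\|_{C^j}/C_j)$, which defines the $C^\infty$ topology.

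The assumption on closed geodesics lets an arc cross itself, but not retrace itself. It is not listed in the statement in \cite{lazrag}, but it follows from the disjointness property with which the proof there begins. It can always be arranged by rescaling $g_0$, and without it \eqref{balls} is false in general (Remark \ref{example}).

The support of the perturbation can be controlled as usual. Below, two geodesic segments are \emph{transverse} if they are not tangent at any common point.

\begin{proposition}\label{support}
In Theorem \ref{main}, let $W$ be a neighborhood of $\gamma$ and let $\mathcal F$ be a finite set of compact geodesic segments transverse to $\gamma$. Then $g-g_0$ can be taken with support in $W\setminus V$, for some neighborhood $V$ of these segments. The constants $\delta$ and $C_2$ can be chosen independently of $\gamma$, $W$ and $\mathcal F$, while the $C_j$ with $j\geq3$ may depend on them.
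\end{proposition}

Results of this kind are used in \cite{cp,contreras} to prove that positive topological entropy is $C^2$-generic. Two shorter proofs followed the original ones. Visscher \cite{visscher} treats $C^2$-small perturbations of $C^4$ metrics. He perturbs a Riccati equation in four different ways, on several time scales, and estimates the effect of each. Lazrag \cite{lazrag} applies a controllability criterion of Rifford and Ruggiero \cite{rr}. He computes four families of iterated brackets, the last of which involves $\dot R$, finds the dimension of their span, and selects controls by a density argument. For smooth metrics, Lazrag, Rifford and Ruggiero \cite{lrr} remove the eigenvalue assumption by a second order analysis, with a square root in place of the linear bound.

The purpose of this note is to obtain Theorem \ref{main} from the single family
$$
g_Q=(1-\phi^*Q\phi)\,g_0,\qquad Q\text{ a symmetric }2m\times2m\text{ matrix}.
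$$
Here $\phi:M\to\R^{2m}$ vanishes on $\gamma$, and the gradients of its components along $\gamma$ are a basis of normal Jacobi fields, multiplied by a cutoff. The parameter space has the dimension of $\Sp(m)$, so it is enough to show that the differential of $Q\mapsto S(g_Q)$ at $0$ is injective. This takes a few lines (Lemma \ref{key}). Since $g_Q-g_0$ is linear in $Q$, all the $C^j$ estimates follow together. No bracket criterion, rank computation or Fermi coordinates are needed, and surfaces are not a separate case. The injectivity argument never differentiates $R$, so $k=2$ is covered as well.

Several ingredients are borrowed. The use of the Hessian of a conformal factor as a control comes from \cite{rr,lazrag}. Taking controls in the range of the adjoint of the linearized system is Kalman's Gramian method (see \cite[Chapter 1]{coron}). Lemma \ref{key} is a dual counterpart of the bracket computation in \cite{rr,lazrag}, where the eigenvalue assumption also enters through a commutator with $R$. For $m=1$ it is the classical independence of $y_1^2,y_1y_2,y_2^2$, for independent solutions of $\ddot y+Ry=0$. The cutoff argument for Proposition \ref{support} follows \cite{cp,contreras,visscher}.

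Section 2 deals with the matrix Jacobi equation. Theorem \ref{main} is proved in Section 3, and Proposition \ref{support} in Section 4.

\section{Preliminaries on the Jacobi equation}

\subsection{The End-Point mapping}

Let $\Sym(m)$ be the space of real symmetric $m\times m$ matrices. For $R\in L^1([0,1];\Sym(m))$, let $Y=Y_R$ be the $m\times2m$ matrix defined by
$$
\ddot Y+RY=0,\qquad X(0)=I_{2m},\qquad\text{where }X:=\begin{pmatrix}Y\\ \dot Y\end{pmatrix}.
$$
The \emph{End-Point mapping} is $E(R):=X(1)$. If $R$ is the curvature matrix of an arc, then the columns of $Y$ are a basis of normal Jacobi fields, and $E(R)$ is the linearized Poincar\'e map. The map $R\mapsto X$ is smooth from $L^1$ to $C^0$, because Picard iteration expresses $X$ as an everywhere convergent power series in the coefficients of the equation.

Let $\tilde Y,\tilde X$ correspond to a second matrix $\tilde R$. The Wronskian $X^*\J\tilde X=Y^*\dot{\tilde Y}-\dot Y^*\tilde Y$ has derivative $-Y^*(\tilde R-R)\tilde Y$. Taking $\tilde R=R$ shows that $X(t)\in\Sp(m)$. Taking $\tilde R=R+su$, integrating over $[0,1]$ and differentiating at $s=0$ gives
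\begin{equation}\label{diff}
E(R)^*\,\J\,D_RE(u)=-\int_0^1Y^*uY\,dt.
\end{equation}

\subsection{A first order controllability result}

\begin{lemma}\label{key}
Let $R$ be continuous, and suppose that $R(\bar t)$ has distinct eigenvalues, with $\bar t\in(0,1)$. If $Q\in\Sym(2m)$ and $YQY^*=0$ near $\bar t$, then $Q=0$.
\end{lemma}

\begin{proof}
Put $\Omega=\dot YQY^*$ and $H=\dot YQ\dot Y^*$. Differentiating $YQY^*$, $\Omega$ and $H$ near $\bar t$, and using $\ddot Y=-RY$ and $YQY^*=0$, we get
$$
0=\Omega+\Omega^*,\qquad\dot\Omega=H,\qquad\dot H=-R\Omega^*-\Omega R=R\Omega-\Omega R.
$$
By the first two equations the symmetric matrix $H$ is skew-symmetric, so $H=0$. By the third, $\Omega$ commutes with $R$. Hence $\Omega(\bar t)$ is diagonal in an orthonormal eigenbasis of $R(\bar t)$. It is also skew-symmetric, so it is zero. Therefore
$$
XQX^*=\begin{pmatrix}YQY^*&\Omega^*\\ \Omega&H\end{pmatrix}
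$$
vanishes at $\bar t$. As $X(\bar t)$ is invertible, $Q=0$.
\end{proof}

\begin{proposition}\label{control}
Let $R_0:[0,1]\to\Sym(m)$ and $w_0:[0,1]\to[0,\infty)$ be continuous. Suppose that $w_0(\bar t)>0$ and that $R_0(\bar t)$ has distinct eigenvalues, for some $\bar t\in(0,1)$. Then there are $\delta,C>0$ and an open neighborhood $\mathcal O$ of $(R_0,w_0)$ in $L^1\times L^1$ with the following property. If $(R,w)\in\mathcal O$, $Z\in\Sp(m)$ and $|Z-E(R)|<\delta$, then some $Q\in\Sym(2m)$ satisfies
$$
E\bigl(R+w\,Y_RQY_R^*\bigr)=Z,\qquad|Q|\leq C\,|Z-E(R)|.
$$
\end{proposition}

\begin{proof}
The map $F(R,w,Q)=E(R+wY_RQY_R^*)$ is smooth, with values in $\Sp(m)$. Let $L$ be its differential with respect to $Q$ at $(R_0,w_0,0)$, and write $Y=Y_{R_0}$. If $L(Q)=0$, then \eqref{diff} gives
$$
0=\tr\Bigl(Q\int_0^1w_0\,Y^*YQY^*Y\,dt\Bigr)=\int_0^1w_0\,|YQY^*|^2\,dt.
$$
So $YQY^*=0$ near $\bar t$, and $Q=0$ by Lemma \ref{key}. Since $\Sym(2m)$ and $\Sp(m)$ both have dimension $m(2m+1)$, the map $L$ is an isomorphism.

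By the implicit function theorem, for $(R,w,Z)$ near $(R_0,w_0,E(R_0))$ the equation $F(R,w,Q)=Z$ has a unique small solution $Q$. This solution is a $C^1$ function of $(R,w,Z)$, hence a Lipschitz function on a smaller neighborhood. By uniqueness it vanishes when $Z=E(R)$, and the estimate follows.
\end{proof}

\section{Proof of Theorem \ref{main}}

An arc is determined by the orthonormal frame $(\dot\gamma,e_1,\dots,e_m)$ at time $0$, so the arcs form a compact space. It is therefore enough to find constants that work for all arcs in a neighborhood of a given arc $\gamma_0$.

\medskip
\noindent\emph{Step 1. A point that is visited only once.}
Suppose that $\gamma_0(s)=\gamma_0(t)$, with $0<t-s<1$. Then $\dot\gamma_0(s)\neq\dot\gamma_0(t)$, because no closed geodesic has length less than $1$. Also $\dot\gamma_0(s)\neq-\dot\gamma_0(t)$, since otherwise $\gamma_0(s+h)=\gamma_0(t-h)$ for $0\leq h\leq t-s$, and the velocity would vanish at $(s+t)/2$. The two velocities are thus independent. Hence such pairs $(s,t)$ are isolated, and there are at most countably many.

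The set of times at which the curvature matrix $R_0$ of $\gamma_0$ has distinct eigenvalues is open and nonempty. So it contains a time $\bar t\in(0,1)$ such that $\gamma_0$ passes through $p=\gamma_0(\bar t)$ at no other time.

\medskip
\noindent\emph{Step 2. The map $\phi$.}
Take a smooth chart $z=(z^1,\dots,z^n)$ around $p$, and $0<a<\bar t<b<1$, such that for $\gamma=\gamma_0$
\begin{enumerate}
\item[(i)] $\gamma([a,b])$ lies in the chart, and its first coordinate satisfies $\dot\gamma^1>0$ on $[a,b]$.
\end{enumerate}
By Step 1, a small closed coordinate ball $\mathcal B$ centered at $p$ satisfies, for $\gamma=\gamma_0$,
\begin{enumerate}
\item[(ii)] $\gamma^1(a)<z^1<\gamma^1(b)$ on $\mathcal B$, and $\mathcal B$ does not meet $\gamma([0,a]\cup[b,1])$.
\end{enumerate}
These conditions are open, so they hold for all $\gamma$ in a compact neighborhood $N$ of $\gamma_0$. Fix a smooth function $\chi$ on $M$, supported in $\mathcal B$, with $\chi(p)=1$.

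Let $\gamma\in N$ have curvature matrix $R$, and let $Y=Y_R$. For $z$ near $\mathcal B$, define $\tau=\tau(z)\in(a,b)$ and $x=x(z)\in\R^m$ by
$$
\gamma^1(\tau)=z^1,\qquad x_i=(g_0)_{\gamma(\tau)}\bigl(e_i(\tau),\,z-\gamma(\tau)\bigr),
$$
where the difference is taken in the chart. Set
$$
\phi(z)=\chi(z)\,Y(\tau(z))^*x(z)\in\R^{2m},
$$
and extend $\phi$ by zero to $M$. At a point $\gamma(t)\in\mathcal B$ we have $\tau=t$ by (i) and (ii). So $x=0$ there, and $dx_i=g_0(e_i,\cdot)$ because $e_i\perp\dot\gamma$. Hence, for all $t\in[0,1]$ and $v\in\R^m$,
\begin{equation}\label{jet}
\phi(\gamma(t))=0,\qquad d\phi\Bigl(\sum v_ie_i(t)\Bigr)=\chi(\gamma(t))\,Y(t)^*v.
\end{equation}

The Christoffel symbols $\Gamma$ of $g_0$ are $C^{k-1}$ and its curvature tensor is $C^{k-2}$. The equations $\ddot\gamma=-\Gamma(\dot\gamma,\dot\gamma)$, $\dot e_i=-\Gamma(\dot\gamma,e_i)$ and $\ddot Y=-RY$ therefore show that $\gamma$, $e_i$ and $Y$ are $C^k$, with each derivative bounded on $[a,b]$ uniformly over $N$. The same holds for $\tau$ on $\mathcal B$, as $\dot\gamma^1$ is uniformly bounded away from zero. So $\phi$ is $C^k$, and $\|\phi\|_{C^j}$ is bounded over $N$ for each integer $j\leq k$.

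\medskip
\noindent\emph{Step 3. The metrics $g_Q$.}
For $Q\in\Sym(2m)$, put $\sigma=\phi^*Q\phi$ and $g_Q=(1-\sigma)g_0$. By linearity in $Q$,
\begin{equation}\label{linear}
\|g_Q-g_0\|_{C^j}\leq c_j|Q|
\end{equation}
for each integer $j\leq k$, with $c_j$ independent of $\gamma\in N$. In particular $g_Q$ is a $C^k$ metric when $Q$ is small.

By \eqref{jet}, $\sigma$ and $d\sigma$ vanish along $\gamma$. So $g_Q$ and $g_0$ have the same $1$-jet along $\gamma$, and $\Hess\sigma(\dot\gamma,\dot\gamma)=0$. We now use the standard formula for a conformal change of metric \cite[Theorem 1.159]{besse}. At a point where $\sigma=0$ and $d\sigma=0$, it says that multiplying the metric by $1-\sigma$ adds
$$
\tfrac12\Hess\sigma(\xi,\xi)+\tfrac12\Hess\sigma(\xi',\xi')
$$
to the sectional curvature of the plane with orthonormal basis $\xi,\xi'$. Take $\xi=\sum v_ie_i$ with $|v|=1$, and $\xi'=\dot\gamma$. By \eqref{jet}, the added term is
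$$
d\phi(\xi)^*\,Q\,d\phi(\xi)=w\,v^*YQY^*v,\qquad\text{where }w:=(\chi\circ\gamma)^2.
$$
Thus the curvature matrix of $g_Q$ along $\gamma$ is $R+wYQY^*$, and
\begin{equation}\label{SE}
S(g_Q)=E(R+w\,YQY^*).
\end{equation}

\medskip
\noindent\emph{Step 4. Conclusion.}
The pair $(R,w)\in C^0\times C^0$ depends continuously on $\gamma$, and for $\gamma=\gamma_0$ it satisfies the assumptions of Proposition \ref{control}. Take $\delta$, $C$ and $\mathcal O$ from that proposition, and shrink $N$ so that $(R,w)\in\mathcal O$ for all $\gamma\in N$. Given $\gamma\in N$ and $Z\in\Sp(m)$ with $|Z-S(g_0)|<\delta$, we obtain $Q$ with $E(R+wYQY^*)=Z$ and $|Q|\leq C|Z-S(g_0)|$. After decreasing $\delta$, the tensor $g=g_Q$ is a metric, and \eqref{linear} and \eqref{SE} give \eqref{estimate} with $C_j=c_jC$.

Finally, $g\in\mathcal R^k(M,\mathcal G_1)$ if $\delta$ is small enough, because this set is $C^2$-open. Indeed, suppose that a sequence of metrics tends to $g_0$ in $C^2$, and that each has an arc whose curvature matrix has a multiple eigenvalue at all times. A subsequence of these arcs converges, together with the curvature matrices, to an arc of $g_0$ with the same property. This contradicts the assumption on $g_0$. \qed

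\begin{remark}\label{example}
The assumption on closed geodesics was used only in Step 1, and only for $\gamma_0$. So, for any $g_0\in\mathcal R^k(M,\mathcal G_1)$, the conclusion of Theorem \ref{main} holds on every compact set of arcs none of which runs along a closed geodesic of length less than $1$.

Some restriction of this kind is necessary. Consider the ellipsoid of revolution with equatorial radius $1/(4\pi)$ and polar semi-axis $1/\pi$. Its equator has length $1/2$, and the Gaussian curvature along it is $\pi^2$. For the arc that runs twice around the equator we get $S(g_0)=-I_2$. For any metric $g$ that keeps the equator a geodesic, $S(g)$ is the square of a matrix $P\in\Sp(1)$, so $\tr S(g)=(\tr P)^2-2\geq-2$. The matrices $\mathrm{diag}(-\lambda,-1/\lambda)$ with $\lambda>1$ are therefore never attained, although they accumulate at $S(g_0)$.
\end{remark}

\section{Proof of Proposition \ref{support}}

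We keep the notation of Section 3. Finitely many of the neighborhoods $N$ cover the space of arcs, so we may assume that $\gamma\in N$ and let the constants depend on $N$.

By transversality and compactness, $\gamma$ meets the segments of $\mathcal F$ at finitely many times. Choose a smooth $\eta:[0,1]\to[0,1]$ that vanishes near these times and is so close to $1$ in $L^1$ that $(R,\eta w)\in\mathcal O$. Fix a smooth function $\beta$ on $\R^n$, supported in the unit ball, with $\beta(0)=1$. For $\varepsilon>0$, replace $\sigma=\phi^*Q\phi$ by $\psi\sigma$, where
$$
\psi(z)=\eta(\tau(z))\,\beta\Bigl(\frac{z-\gamma(\tau(z))}{\varepsilon}\Bigr)\qquad\text{for }z\text{ near }\mathcal B.
$$
Along $\gamma$, the function $\psi\sigma$ has zero $1$-jet and Hessian $\eta\Hess\sigma$. As in Step 3,
$$
S\bigl((1-\psi\sigma)g_0\bigr)=E(R+\eta w\,YQY^*),
$$
and Proposition \ref{control} provides $Q$ with the same $\delta$ and $C$.

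The support of $\psi\sigma$ lies in the closed $\varepsilon$-neighborhood, in the chart, of the compact set $\gamma([a,b]\cap\supp\eta)$. For small $\varepsilon$ this neighborhood is contained in $W$ and misses the segments of $\mathcal F$. We take its complement as $V$.

It remains to estimate the norms. Take also $\varepsilon\leq(1+\|\eta\|_{C^2})^{-1}$. On the support of $\psi\sigma$ we have $|z-\gamma(\tau(z))|\leq\varepsilon$, so $|\phi|$ is at most a constant times $\varepsilon$. Since $\phi$, $\tau$ and $\gamma$ are bounded in $C^2$, on this support
$$
|D^i\sigma|\leq c\,\varepsilon^{2-i}|Q|,\qquad|D^i\psi|\leq c\,\varepsilon^{-i}\qquad(i=0,1,2),
$$
with $c$ independent of $\gamma\in N$, $\eta$ and $\varepsilon$. The Leibniz rule gives $\|\psi\sigma\|_{C^2}\leq c'|Q|$, with $c'$ independent of $\gamma$, $W$ and $\mathcal F$. For $j\geq3$, linearity in $Q$ gives the analogue of \eqref{linear}, with constants that may depend on these data. The argument of Step 4 completes the proof. \qed

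\end{document}
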